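# A Short Proof of the Regret Bound for Lexicographic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that stochastic linear bandits with lexicographically ordered objectives admit regret $\widetilde O((1+\lambda+\cdots+\lambda^{i-1})d\sqrt T)$ in the $i$-th objective, even when the arm set changes every round. Here $d$ is the dimension, $T$ is the horizon, and $\lambda$ bounds the trade-off between objectives. The existing proof analyzes a sequential arm filter, runs it at logarithmically many scales, and counts the rounds spent at each scale. None of these steps is needed. We substitute confidence bounds into the inequality that defines $\lambda$ and play the most uncertain arm that satisfies it. A one-line symmetric induction then bounds the regret by the confidence width of the played arm. We also prove the theorem for the original algorithm, MTE²LO, without counting rounds by scale. Both bounds improve the original by a factor of order $\sqrt{\ln T}$.

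## 1 Introduction

Many sequential decision problems have several objectives of unequal importance. Lexicographic ordering models this by comparing two decisions on the first objective in which they differ. Such an order is hard to learn from noisy rewards, because an undetectable difference in one objective can outweigh a large difference in the next.

In the multiobjective stochastic linear bandit (MOSLB) model, nonempty compact arm sets $\mathcal D_1,\ldots,\mathcal D_T$ in the unit ball of $\mathbb R^d$ are fixed in advance. In round $t$, the agent sees $\mathcal D_t$, plays $x_t\in\mathcal D_t$, and observes a reward $y_t^i$ for every $i\in[m]=\{1,\ldots,m\}$, where

$$y_t^i=\langle\theta_*^i,x_t\rangle+\eta_t^i,\qquad \mathbb E\big[e^{\beta\eta_t^i}\mid x_t,\mathcal F_{t-1}\big]\le e^{\beta^2R^2/2}\quad\forall\beta\in\mathbb R.\tag{1}$$

The unknown parameters satisfy $\|\theta_*^i\|\le1$, and $\mathcal F_{t-1}$ is the history. Let $x_t^*$ be an arm whose vector of expected rewards is lexicographically largest in $\mathcal D_t$. The gaps and the regrets are

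$$\Delta_t^i(z)=\langle\theta_*^i,x_t^*-z\rangle,\qquad R^i(T)=\sum_{t=1}^T\Delta_t^i(x_t).\tag{2}$$

The agent knows a number $\lambda\ge0$ such that

$$-\Delta_t^i(z)\le\lambda\max_{j<i}\Delta_t^j(z)\qquad\forall z\in\mathcal D_t,\ i\in[m],\ t\in[T].\tag{3}$$

Throughout, an empty maximum is $0$, so the case $i=1$ only restates the optimality of $x_t^*$ in the first objective. Put $\Lambda_0=0$ and $\Lambda_i=1+\lambda\Lambda_{i-1}=1+\lambda+\cdots+\lambda^{i-1}$. This sequence is nondecreasing.

Our source paper is *Multiobjective Stochastic Linear Bandits under Lexicographic Ordering* (Anonymous; see also Xue et al., 2025a). Its main result, Theorem 2 there, states that under (1) and (3) the algorithm MTE²LO satisfies

$$R^i(T)\le8\Lambda_i\Big(\sqrt T+5d\ln T\big(R\sqrt{\ln(m(1+T)/\delta)}+1\big)\sqrt T\Big)\qquad\forall i\in[m]\tag{4}$$

with probability at least $1-\delta$.

We derive (4) from one observation: **two arms that both look as if they could satisfy (3) are close in every objective, on the scale of their own two confidence widths.** This gives (4) for an algorithm with no stages and no sequential filter (Theorem 1). We then obtain (4) for MTE²LO itself (Theorem 2). The only result we import is the single-objective confidence ellipsoid, which the source paper also imports.

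One correction is required. When $d=1$, the confidence radius printed in the source paper is too small, and (4) can fail (Appendix D). We enlarge it by at most a factor $\sqrt2$ in that case and still obtain (4). For $d\ge2$, the radius is unchanged.

## 2 Related Work

We recall the single-objective tools and then the closest lexicographic results. We write $\|x\|_V=\sqrt{x^\top Vx}$.

### 2.1 Stochastic Bandits

Dani et al. (2008) and Abbasi-Yadkori et al. (2011) analyze linear bandits by bounding the regret of each round by the width of the played arm and summing the widths with a determinant potential. We follow that plan. Selection in stages goes back to Auer (2002) and Chu et al. (2011).

The ridge estimates are

$$V_t=I_d+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad\hat\theta_t^i=V_t^{-1}\sum_{\tau<t}y_\tau^ix_\tau.\tag{5}$$

We use the determinant form of Theorem 2 of Abbasi-Yadkori et al. (2011). Under (1) and $\|\theta_*^i\|\le1$, for each fixed $i$ and $\delta'\in(0,1)$, it states that with probability at least $1-\delta'$,

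$$\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le R\sqrt{\ln\det V_t+2\ln(1/\delta')}+1\qquad\forall t\ge1.\tag{6}$$

### 2.2 Multiobjective Bandits

Hüyük & Tekin (2021) studied lexicographic multi-armed bandits under a priority-based regret. The source paper handles the regret (2) with a filter, LOAF, which processes the objectives in order with tolerances $(4\Lambda_i-2)W$. The parameter $W$ must bound the width of every remaining arm, so MTE²LO lowers it in stages. Xue et al. (2025b) obtain the same factor $\Lambda_i$ for Lipschitz bandits.

Later work avoids stages in two ways, neither of which yields (4).

- **Persistent elimination.** LexElim-In (Xue et al., 2026a) and Lexi-LowGLM (Xue et al., 2026b) play the widest arm of an active set and shrink that set with LOAF's tolerances once per round. These are the algorithms closest to ours. They retain the sequential filter, and they need a fixed arm set because the active set is carried between rounds.
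- **Scalarization.** Scalar-LowGLM (Xue et al., 2026b) maximizes a weighted sum of upper confidence bounds. Its guarantee has the factor $\sum_{j=1}^m(1+\lambda)^{j-1}$ in every objective. For $\lambda=1$ this is $2^m-1$, whereas $\Lambda_i=i$.

Sampling the most uncertain point among those that may still be optimal is an older idea, used for example by Zuluaga et al. (2013) and Sui et al. (2015). Our contribution is the test (9) below and the symmetric argument for Proposition 1.

## 3 Algorithms

We first present the single-stage algorithm and then return to MTE²LO. Both use the estimates (5) and the widths

$$w_t(x)=\gamma_t\|x\|_{V_t^{-1}},\qquad\gamma_t=R\sqrt{\max\{d,2\}\ln(m(1+t)/\delta)}+1.\tag{7}$$

Ties are broken by any measurable rule. Our bounds are stated in terms of

$$B_T=\gamma_T\sqrt{2dT\ln(1+T/d)}.$$

### 3.1 Single-Stage Algorithm: WPA

The largest advantage of arm $x$ over arm $z$ that their confidence intervals allow is

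$$g_t^i(x,z)=\langle\hat\theta_t^i,x-z\rangle+w_t(x)+w_t(z).\tag{8}$$

Call $x\in\mathcal D_t$ **plausible** if (3) holds with these advantages in place of the gaps:

$$-g_t^i(x,z)\le\lambda\max_{j<i}g_t^j(x,z)\qquad\forall z\in\mathcal D_t,\ i\in[m].\tag{9}$$

The plausible arms form a closed subset of $\mathcal D_t$. If there is a plausible arm, there is therefore a widest one.

> **Algorithm 1** Widest Plausible Arm (WPA)
>
> **Input:** $\lambda\ge0$, $\delta\in(0,1)$
>
> In each round $t$, play a plausible arm that maximizes $w_t$. If no arm is plausible, play any arm.

The following deterministic statement is the core of the analysis.

**Proposition 1** *If $x$ and $z$ are both plausible in round $t$, then*

$$g_t^i(x,z)\le2\Lambda_i\big(w_t(x)+w_t(z)\big)\qquad\forall i\in[m].$$

**Remark:** The bound involves only the widths of $x$ and $z$. Wide arms elsewhere in $\mathcal D_t$ have no effect on it, which is why stages are unnecessary.

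**Theorem 1** *Assume (1) and (3), and let $\delta\in(0,1)$. With probability at least $1-\delta$, WPA satisfies*

$$R^i(T)\le4\Lambda_iB_T\qquad\forall i\in[m],$$

*and it satisfies (4).*

**Remark:** WPA does not need to know $T$. On $K$ arms, the test (9) costs $O(mK^2)$ operations once the estimated rewards and widths are known, compared with $O(mK\log T)$ for the filters of MTE²LO. We make no efficiency claim for infinite arm sets.

### 3.2 Original Algorithm: MTE²LO

We restate the algorithm of the source paper in our notation. Let $u_t^i(x)=\langle\hat\theta_t^i,x\rangle+w_t(x)$. A call $\mathrm{LOAF}(W)$ shrinks the current arm set $A$ in steps $i=1,\ldots,m$. Step $i$ finds a maximizer $z$ of $u_t^i$ on $A$ and deletes every $x$ with

$$u_t^i(z)-u_t^i(x)>(4\Lambda_i-2)W.\tag{10}$$

> **Algorithm 2** Round $t$ of MTE²LO
>
> Set $A=\mathcal D_t$ and $s=1$. Repeat until an arm is played:
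>
> (a) If $w_t\le T^{-1/2}$ on $A$, call $\mathrm{LOAF}(T^{-1/2})$ and play a maximizer of $u_t^m$ on $A$.
>
> (b) Otherwise, if some $x\in A$ has $w_t(x)>2^{-s}$, play such an arm.
>
> (c) Otherwise, call $\mathrm{LOAF}(2^{-s})$ and increase $s$ by one.

The set $A$ stays compact and nonempty, and every call $\mathrm{LOAF}(W)$ has $w_t\le W$ on $A$. The loop ends because (c) cannot occur once $2^{-s}\le T^{-1/2}$.

**Theorem 2** *Assume (1) and (3), and let $\delta\in(0,1)$. With probability at least $1-\delta$, MTE²LO satisfies*

$$R^i(T)\le4\Lambda_i\big(\sqrt T+2B_T\big)\qquad\forall i\in[m],$$

*and it satisfies (4).*

**Remark:** The source paper partitions the rounds by stage, introduces a design matrix for each part, bounds the size of each part through a lemma of Chu et al. (2011), and recombines the parts by Cauchy–Schwarz. We replace these steps by the fact that the last filter call of a round has $W\le\max\{T^{-1/2},2w_t(x_t)\}$. This also saves the factor $\sqrt{\ln T}$ lost in the recombination.

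## 4 Conclusion and Future Work

The $\widetilde O(\Lambda_id\sqrt T)$ guarantee for MOSLB follows from applying the trade-off inequality in both directions to a pair of plausible arms. The rest is the usual single-objective analysis. Proposition 1 does not use linearity, so it applies to other models whose objectives share a confidence width. It would be useful to identify infinite arm sets on which a widest plausible arm can be computed efficiently.

## A Proof of Proposition 1

Let $c=2(w_t(x)+w_t(z))$. By (8), $g_t^i(x,z)+g_t^i(z,x)=c$ for every $i$. We induct on $i$, treating both orders of the pair together. The plausibility of $z$ and the induction hypothesis give

$$g_t^i(x,z)=c-g_t^i(z,x)\le c+\lambda\max_{j<i}g_t^j(z,x)\le c+\lambda\Lambda_{i-1}c=\Lambda_ic.$$

The same line holds with $x$ and $z$ exchanged. For $i=1$ the maximum is empty, so no hypothesis is used. $\square$

## B Proof of Theorem 1

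We use two lemmas that hold for any algorithm. The first shows that the optimal arm is plausible. The second is the standard elliptical potential bound (Dani et al., 2008; Abbasi-Yadkori et al., 2011), proved here for completeness.

**Lemma 1** *With probability at least $1-\delta$, in every round $t$ the arm $x_t^*$ is plausible, and $\Delta_t^i(z)\le g_t^i(x_t^*,z)$ for all $z\in\mathcal D_t$ and $i\in[m]$.*

**Proof.** Apply (6) to each objective with $\delta'=\delta/m$, and note that $\det V_t\le(1+t)^d$. With probability at least $1-\delta$, we get $\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le\gamma_t$ for all $i$ and $t$. Cauchy–Schwarz gives $|\langle\hat\theta_t^i-\theta_*^i,x\rangle|\le w_t(x)$ for every $x$, so $\Delta_t^i(z)\le g_t^i(x_t^*,z)$. Inequality (3) remains true when the gaps are replaced by larger numbers. Hence $x_t^*$ satisfies (9). $\square$

**Lemma 2** $\sum_{t=1}^Tw_t(x_t)\le B_T$.

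**Proof.** Let $q_t=\|x_t\|_{V_t^{-1}}^2\in[0,1]$. Then $\det V_{t+1}=(1+q_t)\det V_t$ and $q_t\le2\ln(1+q_t)$. Since $\operatorname{tr}V_{T+1}\le d+T$, the AM–GM inequality gives

$$\sum_{t=1}^Tq_t\le2\ln\det V_{T+1}\le2d\ln(1+T/d).$$

By Cauchy–Schwarz, $\sum_tw_t(x_t)\le\gamma_T\sqrt{T\sum_tq_t}\le B_T$. $\square$

On the event of Lemma 1, $x_t^*$ is plausible. WPA therefore plays a plausible arm with $w_t(x_t)\ge w_t(x_t^*)$, and Proposition 1 yields

$$\Delta_t^i(x_t)\le g_t^i(x_t^*,x_t)\le4\Lambda_iw_t(x_t).$$

Summing with Lemma 2 gives $R^i(T)\le4\Lambda_iB_T$.

It remains to compare constants with (4). For $T=1$, (4) holds because every gap is at most $2$. For $T\ge2$, put $G=R\sqrt{\ln(m(1+T)/\delta)}+1$. Then $\gamma_T\le\sqrt{2d}\,G$ and $1+T/d\le T^2$, so

$$B_T\le dG\sqrt{8T\ln T}\le5dG\sqrt T\ln T.\tag{11}$$

This gives (4). $\square$

## C Proof of Theorem 2

Work on the event of Lemma 1, fix a round $t$, and drop the subscript $t$ from $g,u,w,\Delta$ and $x^*$. The next two estimates are those of Proposition 1 in the source paper, rewritten through the identity

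$$g^i(x^*,z)=u^i(x^*)-u^i(z)+2w(z).$$

Suppose $x^*$ is present when step $i$ of a call $\mathrm{LOAF}(W)$ begins. By (10), every arm $z$ that survives this step satisfies

$$g^i(x^*,z)\le(4\Lambda_i-2)W+2W=4\Lambda_iW.\tag{12}$$

Now let $z$ be the maximizer at step $i$. It survived the steps $j<i$ of the same call in the presence of $x^*$, so it satisfies (12) for those $j$. Since $x^*$ is plausible,

$$u^i(z)-u^i(x^*)=2w(z)-g^i(x^*,z)\le2W+4\lambda\Lambda_{i-1}W=(4\Lambda_i-2)W.$$

Thus no step deletes $x^*$, and (12) holds at every step of every call.

The played arm survives the last call, so $\Delta^i(x_t)\le g^i(x^*,x_t)\le4\Lambda_iW$ for that call's parameter $W$. If the round ends in (a), then $W=T^{-1/2}$. If it ends in (b) with $s\ge2$, then $W=2^{1-s}<2w(x_t)$. If it ends in (b) with $s=1$, no call was made, but $\Delta^i(x_t)\le2<4w(x_t)$. In every case,

$$\Delta^i(x_t)\le4\Lambda_i\big(T^{-1/2}+2w(x_t)\big).$$

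Summing with Lemma 2 gives $R^i(T)\le4\Lambda_i(\sqrt T+2B_T)$. Inequality (4) follows from (11) when $T\ge2$ and is trivial when $T=1$. $\square$

## D The Confidence Radius in Dimension One

This appendix is not used in the proofs above. The source paper has $d$ where (7) has $\max\{d,2\}$. We show that with that radius, MTE²LO can violate (4) with probability greater than $\delta$ when $d=1$.

Take $m=2$, $\theta_*^1=0$, $\theta_*^2=1$ and $\lambda=1$. Let $\mathcal D_t=\{1\}$ for $t\le n=8099$, and $\mathcal D_t=\{-1,0,\tfrac12\}$ afterwards. Then (3) holds. Give the first objective independent $N(0,R^2)$ noise with $R=9/\sqrt{\ln(1/\delta)}$, and give the second no noise. Fix a large $T$ and let $\delta\to0$. The source paper's radius tends to $10$ uniformly over $t\le T$.

After $n$ rounds, $V=8100$, $\hat\theta^2=8099/8100$, and $\hat\theta^1\sim N(0,nR^2/8100^2)$. The event $\hat\theta^1\in[-0.135,-0.134]$ has probability $\delta^{\kappa+o(1)}$, where

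$$\kappa=\frac{0.134^2\cdot8100^2}{162\,n}<0.9.$$

For small $\delta$, this probability exceeds $\delta$. On this event the widths are $|x|/9+o(1)$, and the upper confidence bounds are as follows, to within $0.001$.

| Arm | $-1$ | $0$ | $1/2$ |
|---|---|---|---|
| $u^1$ | $0.2456$ | $0$ | $-0.0117$ |
| $u^2$ | $-0.8888$ | $0$ | $0.5555$ |

The calls with $W=1/2$ and $W=1/4$ delete nothing. The call with $W=1/8$ has tolerances $1/4$ and $3/4$, so it deletes the optimal arm $1/2$ in its first step and the arm $-1$ in its second. The algorithm then plays $0$. This changes neither $V$ nor the estimates, so the same happens in every later round. Hence $R^2(T)=(T-n)/2$, while the right side of (4) tends to $16(1+50\ln T)\sqrt T$, which is smaller for large $T$. $\square$
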